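# On the number of conjugate gradient steps needed to solve a box constrained quadratic program exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient projection methods for strictly convex quadratic programs with box constraints are known to terminate finitely. We bound the work needed for termination in terms of the dimension $n$ and the condition number $\kappa$ alone. In exact real arithmetic with square roots, our method stores $O(n)$ numbers and finds the exact solution after $O(n^{5/4}\log 2n\kappa)$ linear systems. Solving these by conjugate gradients takes $O(n^{9/4}\log 2n\kappa)$ products with the Hessian in total. The bound does not depend on the linear term, the box or the starting point, and it holds for degenerate problems. It rests on a reweighting procedure whose iteration count depends only logarithmically on the number of nearly degenerate constraints. We also show that, for $n\ge4$, every deterministic method that accesses the Hessian only through products and such linear systems needs more than $n/3$ of them in the worst case.

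## 1. Introduction

We consider the problem

$$
(BQP)\qquad \text{minimize}\quad Q(x)=\tfrac12x^THx+c^Tx\qquad\text{subject to}\quad l\le x\le u ,
$$

where $H$ is a symmetric positive definite $(n\times n)$-matrix and $l_i<u_i$ for all $i$. Bounds may be infinite. Let $\mu I\preceq H\preceq LI$ with $\mu>0$, and put $\kappa=L/\mu$.

Obstacle problems, nonnegative least squares and the subproblems of nonlinear programming methods give instances so large that only a few vectors can be stored. Without the bounds this causes no difficulty: the conjugate gradient method stops at the solution after at most $n$ products with $H$, whatever $c$ may be. We ask how much of this guarantee survives when the bounds are present.

Polyak [18] obtained finite termination by applying conjugate gradients to one face of the box after another. Dembo and Tulowitzki [7] allowed many constraints to be added and dropped at once. Their main results assert convergence, and finite termination if a forcing sequence tends to zero or the problem is nondegenerate. Later work [8, 10, 16] refined the rules for leaving a face, and Dostál and Schöberl [9] combined a linear rate with finite termination on degenerate problems. Schmelzer and Stoll [19] recently proved finite termination for a matrix-free pivoting method. These termination arguments either count faces, which are exponentially many, or wait for the error to fall below the smallest nonzero slack or multiplier, which can be arbitrarily small.

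Bounds that are independent of $c$, $l$ and $u$ belong to a different line of work, begun by Tardos [20] and extended to quadratic objectives in [5, 12]. Those algorithms work with explicit matrices. The closest result for an active set method is that of Fujishige, Kitahara and Végh [11]. For nonnegative least squares, they bound the number of subspace minimizations by a polynomial in the dimensions and in a condition measure of the matrix. The dependence on that measure is at least quadratic.

We prove the following, with no nondegeneracy assumption.

1. A framework with feasible major iterates and decreasing objective values reaches the exact solution in at most $2n+1$ major iterations (Proposition 3.1). Given $\mu$ and $L$, it can be implemented with $O(n)$ storage and $O(n^2+n\sqrt\kappa\log2\kappa)$ products (Proposition 3.2).

2. A second implementation, also with $O(n)$ storage, solves $O(n^{5/4}\log2n\kappa)$ linear systems and uses $O(n^{9/4}\log 2n\kappa)$ products (Theorem 4.1). This is our main result. The same bounds can be attained without knowing $\mu$ or $L$ (Proposition 4.3).

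3. For $n\ge4$, a deterministic method that accesses $H$ only through products and linear systems needs more than $n/3$ of them in the worst case, even if $\kappa\le2$ (Proposition 5.1).

To our knowledge, no bound polynomial in $n$ and $\log\kappa$ and independent of $c,l,u$ has been given for a method with linear storage. Combining Tardos's idea with a short-step interior point method leads to $O(n^{3/2}\log2n\kappa)$ linear systems. Getting below the exponent $3/2$ requires a new procedure, which makes a major iteration cheap whenever it settles only a few constraints.

All counts refer to exact real arithmetic with comparisons and square roots, in which conjugate gradients solves a positive definite system of order at most $n$ in at most $n$ steps. We make no claims about rounding errors or bit lengths.

Section 2 fixes the notation. Section 3 gives the outer framework, and Section 4 gives the reweighting procedure and the main theorem. Section 5 contains the lower bound.

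## 2. Notation and Definitions

Dividing $Q$ by $L$, we assume in Sections 2 to 4 that $\kappa^{-1}I\preceq H\preceq I$. Norms are Euclidean, $e_i$ is a unit vector, $\mathbf 1$ is the vector of ones, and $\circ$ is the componentwise product.

Let $g(x)=Hx+c$, let $[\,\cdot\,]^\#$ be the projection onto the box, and let $x^*$ be the solution of BQP. The **active set** $\mathcal A(x)$ of a feasible point consists of the indices with $x_i=l_i$ or $x_i=u_i$. For any $x\in R^n$ put

$$
y(x)=x-g(x),\qquad x^+=[y(x)]^\#,\qquad \rho(x)=\kappa\|x-x^+\|,\qquad y^*=y(x^*).
$$

One product suffices to evaluate these, and $x^*=[y^*]^\#$.

Each finite bound is written as a constraint $s_j(x)=a_j^Tx-b_j\ge0$ with $a_j=\pm e_i$. There are at most $2n$ constraints. The **multiplier** and the **margin** of constraint $j$ are

$$
\lambda_j^*=\max\{0,-s_j(y^*)\},\qquad \omega_j=|s_j(y^*)| .
$$

From $x^*=[y^*]^\#$ we obtain

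$$
g(x^*)=\sum_j\lambda_j^*a_j,\qquad \lambda_j^*s_j(x^*)=0,\qquad s_j(x^*)+\lambda_j^*\le\omega_j. \tag{1}
$$

The problem is **degenerate** exactly when some margin is zero. Margins appear only in the analysis. Two constants are used throughout:

$$
\Gamma=3\kappa^2\sqrt n,\qquad \Lambda=\ln(4\Gamma^3)=\Theta(\log 2n\kappa).
$$

The following facts about the projected gradient step are standard.

**Lemma 2.1:** *For every $x\in R^n$,*

$$
\|y(x)-y^*\|\le\|x-x^*\|\le\rho(x)\le2\kappa\|x-x^*\|,
$$

$$
\rho(x^+)\le\rho(x),\qquad Q(x^+)-Q(x^*)\le\tfrac12\|x-x^*\|^2 .
$$

*If $x$ is feasible, then $Q(x)-Q(x^*)\ge\|x-x^*\|^2/(2\kappa)$.*

**Proof:** The maps $x\mapsto y(x)$ and $x\mapsto x^+$ have Lipschitz constant $1-1/\kappa$, and the second fixes $x^*$. With the triangle inequality this gives all the assertions about $y$ and $\rho$.

The point $x^+$ minimizes $Q(x)+g(x)^T(z-x)+\frac12\|z-x\|^2$ over $z$ in the box. This function majorizes $Q(z)$, and at $z=x^*$ it is at most $Q(x^*)+\frac12\|x-x^*\|^2$. The last assertion follows from $g(x^*)^T(x-x^*)\ge0$. q.e.d.

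## 3. Conjugate gradient projection methods with error control

As in [7], a projection selects a face and conjugate gradients minimizes on it. The difference is that we choose the face only after the error has been reduced by the fixed factor $\Gamma$.

### 3.1. Algorithmic Framework #1

START with a feasible $x_0$ and $k=0$.

WHILE $\rho_k:=\rho(x_k)>0$ DO

1. (Reduce the error.) Find $z_k\in R^n$ with $\rho(z_k)\le\rho_k/\Gamma$.
2. (Minimize on a subspace.) Use conjugate gradients to compute the minimizer $\hat x_k$ of $Q$ subject only to $x_i=(z_k^+)_i$ for $i\in\mathcal A(z_k^+)$.
3. (Update.) Let $z$ be whichever of $z_k$ and $\hat x_k$ has the smaller value of $\rho$. SET $x_{k+1}=z^+$ and $k\leftarrow k+1$.

One pass through the loop is a **major iteration**. The points $z_k$ and $\hat x_k$ need not be feasible.

### 3.2. Finite termination

The error of a subspace minimization is controlled by the margins that are still too small to be resolved.

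**Lemma 3.1:** *Let $\bar\omega_k$ be the largest margin not exceeding $\rho_k/\Gamma$, or zero if there is none. Then $\|\hat x_k-x^*\|\le\kappa\sqrt{2n}\,\bar\omega_k$.*

**Proof:** Put $y=y(z_k)$, $\mathcal A=\mathcal A(z_k^+)$ and $d=\hat x_k-x^*$. By Lemma 2.1, $\|y-y^*\|\le\rho_k/\Gamma$. Hence any bound lying between $y_i$ and $y_i^*$ has margin at most $\bar\omega_k$.

Let $i\in\mathcal A$, say $y_i\le l_i$. If $y_i^*\le l_i$, then $d_i=0$. Otherwise $l_i$ lies between $y_i$ and $y_i^*$, and $|d_i|\le y_i^*-l_i\le\bar\omega_k$.

Let $i\notin\mathcal A$, so that $l_i<y_i<u_i$ and $(Hd)_i=-g_i(x^*)$. If $y_i^*\in[l_i,u_i]$, this is zero. Otherwise its absolute value is the margin of a bound between $y_i$ and $y_i^*$. In both cases $|(Hd)_i|\le\bar\omega_k$.

Therefore

$$
\frac{\|d\|^2}{\kappa}\le d^THd\le\bar\omega_k\Big(\sum_{i\in\mathcal A}|(Hd)_i|+\sum_{i\notin\mathcal A}|d_i|\Big)\le\bar\omega_k\sqrt{2n}\,\|d\| .
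$$

q.e.d.

**Proposition 3.1:** *Any algorithm conforming to Framework #1 generates feasible points $x_k$ with*

$$
\rho_{k+1}\le\frac{\rho_k}{\Gamma},\qquad Q(x_{k+1})-Q(x^*)\le\frac4{9n\kappa}\big(Q(x_k)-Q(x^*)\big). \tag{2}
$$

*It stops at $x^*$ after at most $M+1\le2n+1$ major iterations, where $M$ is the number of distinct positive margins.*

**Proof:** The first inequality follows from $\rho(z^+)\le\rho(z)\le\rho(z_k)$. Lemma 2.1 also gives

$$
Q(x_{k+1})-Q(x^*)\le\frac{\rho_k^2}{2\Gamma^2}\le\frac{2\kappa^2}{\Gamma^2}\|x_k-x^*\|^2\le\frac{4\kappa^3}{\Gamma^2}\big(Q(x_k)-Q(x^*)\big),
$$

which is the second.

By Lemmas 2.1 and 3.1, $\rho_{k+1}\le\rho(\hat x_k)\le2\sqrt2\,\kappa^2\sqrt n\,\bar\omega_k$. If $\rho_{k+1}>0$, it follows that $\bar\omega_k>0$ and

$$
\bar\omega_{k+1}\le\rho_{k+1}/\Gamma<\bar\omega_k .
$$

Thus the major iterations other than the last have distinct positive margins $\bar\omega_k$. q.e.d.

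**Proposition 3.2:** *Given $\mu$ and $L$, Framework #1 can be implemented with $O(n)$ storage and a total of $O(n^2+n\sqrt\kappa\log2\kappa)$ products.*

**Proof:** In Step 1 use the accelerated projected gradient method with constant momentum. From a feasible point $v_0$, and with one product per step, it generates feasible points satisfying

$$
Q(v_N)-Q(x^*)\le(1-\kappa^{-1/2})^N\Big(Q(v_0)-Q(x^*)+\frac{\|v_0-x^*\|^2}{2\kappa}\Big);
$$

see [1, Theorem 10.42]. For $v_0=x_k^+$ the last factor is at most $\rho_k^2$. Lemma 2.1 then gives $\rho(v_N)^2\le8\kappa^3\exp(-N/\sqrt\kappa)\rho_k^2$, so $N=\lceil\sqrt\kappa\ln(8\kappa^3\Gamma^2)\rceil$ steps suffice.

Steps 2 and 3 take $n+O(1)$ products. The total is therefore $O(n^2+n\sqrt\kappa\log2n\kappa)$. Finally, either $\sqrt\kappa\ln n\le n$, or $\sqrt\kappa>n/\ln n\ge\sqrt n$ and hence $\ln n\le\ln\kappa$. In both cases the stated bound follows. q.e.d.

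### 3.3. Relationship to existing algorithms

Proposition 3.1 adapts the proximity argument of Tardos [20], in which each approximate solution settles at least one constraint. That argument is used for active set methods in [11], and with black-box approximate solvers for linear programming in [6]. The layered interior point method of Vavasis and Ye [22] also uses exact solves to cross large gaps between scales.

If Step 1 is treated as a black box, each of up to $2n+1$ major iterations pays for a full approximate solve. With a short-step interior point method [13, 15], that costs $O(\sqrt n\Lambda)$ linear systems each time. However, when there are many major iterations, most of them involve only a few margins comparable to the current error. The remaining constraints are either already settled or indistinguishable from degenerate ones. The next section exploits this.

## 4. Reweighting methods

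Step 1 will be carried out on a **reduced problem**, obtained by fixing some variables and discarding some bounds:

$$
(RQP)\qquad\text{minimize}\quad Q(x)\qquad\text{subject to}\quad s(x)=Ax-b\ge0 .
$$

In Sections 4.1 and 4.2, the symbols $x,Q,g,H,c$ refer to the remaining variables. We still have $\kappa^{-1}I\preceq H\preceq I$. The matrix $A$ has $m\le2n$ rows, each a signed unit vector.

Call $(\tilde x,\tilde\lambda)$ a **reference pair with tolerance** $\delta>0$ if, with $\tilde s=s(\tilde x)$,

$$
\tilde s\ge0,\quad\tilde\lambda\ge0,\quad\tilde s^T\tilde\lambda=0,\quad\|g(\tilde x)-A^T\tilde\lambda\|\le\delta,\quad\mathbf 1^T(\tilde s+\tilde\lambda)\le\delta\exp(\Lambda). \tag{3}
$$

Its **support** is $T=\{j\mid\tilde s_j+\tilde\lambda_j>0\}$. The procedure below does not know the pair or its support.

### 4.1. Algorithmic Framework #2

The procedure maintains positive vectors $p,q\in R^m$ and outputs a sequence of **candidates**. It follows either the **sparse rule** $S(h)$, where $h\ge1$ is an integer, or the **uniform rule** $U$.

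START with $p=q=\mathbf 1$ and $\tau=1$.

REPEAT

1. (Choose a right-hand side.) Under $S(h)$, set $r=2\,p\circ q$. Under $U$, set $\tau\leftarrow\big(1+\frac1{4\sqrt{2n}}\big)\tau$ and then $r=\tau\mathbf 1-p\circ q$.

2. (Solve two systems.) With $D=\operatorname{diag}(q_j/p_j)$ and $\hat r_j=r_j/p_j$, solve
$$
(H+A^TDA)x^0=A^TDb-c,\qquad (H+A^TDA)x^1=A^T\hat r .
$$
Put $s^0=s(x^0)$, $\lambda^0=-Ds^0$, $s^1=Ax^1$ and $\lambda^1=\hat r-Ds^1$. Output the candidate $x^0$. IF $s^0=0$ (in particular if $m=0$), STOP.

3. (Determine directions.) Let $t$ be the largest root of $(s^1+ts^0)^T(\lambda^1+t\lambda^0)=0$, and put
$$
\Delta p=s^1+ts^0,\qquad\Delta q=\lambda^1+t\lambda^0 .
$$
IF $t>0$, output the candidate $x^0+x^1/t$.

4. (Update.) Under $U$, set $p\leftarrow p+\Delta p$ and $q\leftarrow q+\Delta q$. Under $S(h)$, put $\eta=1/(4h)$ and $v_j=\eta(\Delta p_j/p_j-1)$, and set
$$
p_j\leftarrow p_j\Big(\sqrt{1+2v_j^2}+v_j\Big),\qquad q_j\leftarrow q_j\Big(\sqrt{1+2v_j^2}-v_j\Big). \tag{4}
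$$

Since $A^TDA$ is diagonal and nonnegative, each system can be solved by conjugate gradients with at most $n$ products.

**Remark 4.1:** Rule $U$ is the short-step method of [13, 15], with a homogenizing parameter in the spirit of [23]. The new element is rule $S(h)$. Update (4) preserves positivity however large $v_j$ is, so the step need not be shortened for the sake of any one constraint. Instead, the weight $p_jq_j$ of that constraint grows.

Counting the weight increases on a small unknown set is Clarkson's idea [4]. Reweighting between linear solves occurs in flow algorithms [2, 14], and rescaling guided by valid inequalities occurs in Chubanov's method [3].

### 4.2. Convergence of reweighting methods

Fix a reference pair with tolerance $\delta$. Call a candidate **good** if it lies within $2\kappa\delta$ of $\tilde x$. Define the weights and the potential by

$$
w=p\circ q,\qquad\Phi=q^T\tilde s+p^T\tilde\lambda .
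$$

By (3), initially $\Phi\le\delta\exp(\Lambda)$.

**Lemma 4.1:** *Consider a step of Framework #2 with $p,q>0$.*

*(a) If $s^0=0$, then $x^0$ is good. Otherwise*

$$
\|x^0-\tilde x\|\le\kappa\delta+\frac{\sqrt\kappa\,\Phi}{2\sqrt{\min_jw_j}} . \tag{5}
$$

*(b) If $s^0\ne0$, the root $t$ exists and is nonnegative, and*

$$
q\circ\Delta p+p\circ\Delta q=r,\qquad\Delta p^T\Delta q=0 . \tag{6}
$$

*If moreover the step outputs no good candidate, then*

$$
\tilde s^T\Delta q+\tilde\lambda^T\Delta p\le0 . \tag{7}
$$

**Proof:** Suppose that $g(x)=A^T\lambda$. Put $d=x-\tilde x$ and $f=g(\tilde x)-A^T\tilde\lambda$. Then $(s(x)-\tilde s)^T(\lambda-\tilde\lambda)=d^THd+d^Tf$, and so

$$
s(x)^T\lambda-\tilde s^T\lambda-\tilde\lambda^Ts(x)\ \ge\ \frac{\|d\|\,(\|d\|-\kappa\delta)}{\kappa}. \tag{8}
$$

The two linear systems say that $g(x^0)=A^T\lambda^0$ and $Hx^1=A^T\lambda^1$.

(a) Apply (8) to $(x^0,\lambda^0)$. If $s^0=0$, the left side vanishes, so $\|d\|\le\kappa\delta$. Otherwise write $s_j^0=p_j\zeta_j$ and $\lambda_j^0=-q_j\zeta_j$, and let $Z=\max_j|\zeta_j|$. The left side of (8) is

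$$
-\sum_jw_j\zeta_j^2+\sum_j\zeta_j(q_j\tilde s_j-p_j\tilde\lambda_j)\le-Z^2\min_jw_j+Z\Phi\le\frac{\Phi^2}{4\min_jw_j}.
$$

When $\|d\|>\kappa\delta$, the right side of (8) is at least $(\|d\|-\kappa\delta)^2/\kappa$. This proves (5).

(b) The quadratic in Step 3 has leading coefficient $-(s^0)^TDs^0<0$ and constant term $(x^1)^THx^1\ge0$. Its largest root is therefore real and nonnegative. The equations (6) follow from the definitions.

If $t>0$, put $x=x^0+x^1/t$ and $\lambda=\Delta q/t$. Then $g(x)=A^T\lambda$, $s(x)=\Delta p/t$ and $s(x)^T\lambda=0$. If $x$ is not good, the right side of (8) is positive, and (7) follows.

If $t=0$, the constant term vanishes. Hence $x^1=0$, $\Delta p=0$ and $A^T\lambda^1=0$. The linear coefficient is then $(s^0)^T\lambda^1$, and it is nonpositive because zero is the largest root. Consequently

$$
\tilde s^T\Delta q=(s^0)^T\lambda^1+(\tilde x-x^0)^TA^T\lambda^1\le0 .
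$$

q.e.d.

The next bound depends on the total number of constraints only through a logarithm.

**Proposition 4.1:** *Suppose that RQP has a reference pair with $|T|\le h$. Then rule $S(h)$ outputs a good candidate within $\lceil N(h)\rceil+1$ steps, where*

$$
N(h)=8h\,(2h\ln2n+\Lambda).
$$

**Proof:** Let $N=\lceil N(h)\rceil$, and suppose that the first $N$ steps output no good candidate. Consider one of these steps, and use primes for the updated quantities.

Put $\xi_j=\Delta p_j/p_j-1$, so that $v=\eta\xi$. By (6),

$$
\Delta q_j=q_j(1-\xi_j),\qquad\sum_jw_j\xi_j^2=\sum_jw_j .
$$

Update (4) therefore gives

$$
w_j'=w_j(1+v_j^2),\qquad\sum_jw_j'=(1+\eta^2)\sum_jw_j . \tag{9}
$$

Inequality (7) reads $\sum_j\xi_j(p_j\tilde\lambda_j-q_j\tilde s_j)\le-\Phi$. Let $V=\max_{j\in T}|v_j|$, with $V=0$ if $T$ is empty. Only indices in $T$ contribute to $\Phi$, so

$$
\begin{aligned}
\Phi'&=\sum_{j\in T}\sqrt{1+2v_j^2}\,(q_j\tilde s_j+p_j\tilde\lambda_j)+\eta\sum_j\xi_j(p_j\tilde\lambda_j-q_j\tilde s_j)\\
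&\le(1+V^2-\eta)\,\Phi\\
&\le(1-\eta)(1+V^2)^2\,\Phi\\
&\le(1-\eta)\,\Phi\prod_{j\in T}\Big(\frac{w_j'}{w_j}\Big)^2 .
\end{aligned}
$$

The second inequality uses $\eta\le\frac12$, and the third uses (9).

Now multiply these inequalities over the $N$ steps. The weights start at one, and by (9) they end between $1$ and $2n(1+\eta^2)^N$. Hence the final potential satisfies

$$
\Phi\le\delta\exp(\Lambda)\,(1-\eta)^N\big(2n(1+\eta^2)^N\big)^{2h}
\le\delta\exp\Big(\Lambda+2h\ln2n-\frac N{8h}\Big)\le\delta ,
$$

because $\eta-2h\eta^2=1/(8h)$. By Lemma 4.1(a), the next candidate $x^0$ is good. q.e.d.

**Proposition 4.2:** *Rule $U$ keeps $p$ and $q$ positive. For any reference pair, it outputs a good candidate within $\lceil N_\infty\rceil+1$ steps, where $N_\infty=10\sqrt{2n}\,\Lambda$.*

**Proof:** We show by induction that $p,q>0$ and $\|w-\tau\mathbf 1\|\le\tau/4$ at the start of each step. Assume this, and let $\tau'$ be the updated value of $\tau$. Then $\min_jw_j\ge3\tau/4$ and $\|r\|\le\tau/2$. By (6),

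$$
\sum_jw_j\Big[\Big(\frac{\Delta p_j}{p_j}\Big)^2+\Big(\frac{\Delta q_j}{q_j}\Big)^2\Big]=\sum_j\frac{r_j^2}{w_j}\le\frac\tau3 .
$$

It follows that $|\Delta p_j|\le\frac23p_j$, that $|\Delta q_j|\le\frac23q_j$, and that $\sum_j|\Delta p_j\Delta q_j|\le\tau/6$. Since $w'=\tau'\mathbf 1+\Delta p\circ\Delta q$, the induction is complete.

As long as no good candidate appears, (7) shows that $\Phi$ does not increase. Each step increases $\ln\tau$ by at least $1/(5\sqrt{2n})$. After $\lceil N_\infty\rceil$ steps we thus have $\min_jw_j\ge\frac34\exp(2\Lambda)$ and $\Phi\le\delta\exp(\Lambda)$. By Lemma 4.1(a), the next $x^0$ is good. q.e.d.

### 4.3. The total work

We return to BQP. In major iteration $k$, put $y=y(x_k)$ and $\theta=\rho_k/(4\Gamma^2)$, and form RQP as follows.

(i) If $s_j(y)<-\rho_k$, fix the corresponding variable at bound $j$.

(ii) Fix at $l_i$ every other variable with $u_i-l_i\le\theta$.

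(iii) For the remaining variables, discard the bounds with $s_j(y)>\rho_k$ and retain the others.

Points of RQP are identified with points of $R^n$ by inserting the fixed values. Let $\nu_k$ be the number of constraints of BQP with

$$
\frac{\rho_k}{8\Gamma^2}<\omega_j\le2\rho_k . \tag{10}
$$

**Lemma 4.2:** *This reduced problem has a reference pair with tolerance $\delta=2\sqrt n\,\theta$ and $|T|\le\nu_k$, for which every good candidate $z$ satisfies $\rho(z)\le\rho_k/\Gamma$.*

**Proof:** By Lemma 2.1, $\|y-y^*\|\le\rho_k$. Thus the variables fixed in (i) have their optimal values, the bounds discarded in (iii) have $\lambda_j^*=0$, and the retained bounds have $\omega_j\le2\rho_k$.

Call a retained bound *small* if $\omega_j\le\theta/2$. A remaining variable has at most one small bound, because the margins of two finite bounds on it sum to at least $u_i-l_i>\theta$.

If a remaining variable has a small bound, put $\tilde x_i$ at that bound. Otherwise put $\tilde x_i=x_i^*$. Set $\tilde\lambda_j=0$ for small bounds and $\tilde\lambda_j=\lambda_j^*$ for the other retained bounds. Then $\tilde x$ lies in the box. By (1) and (ii), $|\tilde x_i-x_i^*|\le\theta$ for every $i$.

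We now check (3). Suppose that $\tilde\lambda_j>0$. Then $j$ is not small and $y_i^*$ lies beyond it. The opposite bound, if finite, has margin greater than $u_i-l_i>\theta$, so it is not small either. Hence $\tilde x_i=x_i^*$ and $\tilde s_j=0$. This proves complementarity.

By (1), the residual in (3) is the restriction to the remaining variables of

$$
H(\tilde x-x^*)+\sum_{j\text{ small}}\lambda_j^*a_j .
$$

Its norm is at most $\frac32\sqrt n\,\theta\le\delta$. Also $\tilde s_j+\tilde\lambda_j\le\omega_j+\theta\le3\rho_k$, and therefore

$$
\mathbf 1^T(\tilde s+\tilde\lambda)\le6n\rho_k=12\sqrt n\,\Gamma^2\delta\le4\Gamma^3\delta=\delta\exp(\Lambda).
$$

Small bounds have $\tilde s_j=\tilde\lambda_j=0$, so every index in $T$ satisfies (10).

Finally, a good candidate $z$ has $\|z-x^*\|\le2\kappa\delta+\sqrt n\,\theta\le5\kappa\sqrt n\,\theta$. Hence

$$
\rho(z)\le10\kappa^2\sqrt n\,\theta=\frac{5\rho_k}{6\Gamma}.
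$$

q.e.d.

The **reweighted conjugate gradient projection method (RCGP)** is Framework #1 with Step 1 implemented as follows.

1. Form the reduced problem.
2. For $h=1,2,4,\dots$, as long as $N(h)\le N_\infty$, run rule $S(h)$ afresh for $\lceil N(h)\rceil+1$ steps.
3. Run rule $U$ afresh for $\lceil N_\infty\rceil+1$ steps.

We evaluate $\rho$ at each candidate as it appears. The first candidate with $\rho(z)\le\rho_k/\Gamma$ ends Step 1 and becomes $z_k$.

**Theorem 4.1:** *Given $\mu$ and $L$, for every $c$, every box and every feasible starting point, RCGP satisfies (2) and stops at $x^*$ after at most $2n+1$ major iterations. The number of linear systems it solves, plus the number of products it uses outside these systems, is*

$$
O\Big(n\log2n\kappa+n^{5/4}\sqrt{\log 2n\,\log2n\kappa}\Big)=O\big(n^{5/4}\log2n\kappa\big). \tag{11}
$$

*If the systems are solved by conjugate gradients, RCGP uses $O(n^{9/4}\log2n\kappa)$ products with $H$, $O(n)$ further operations per product, and $O(n)$ storage. All implied constants are absolute.*

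**Proof:** By Lemma 4.2 and Proposition 4.2, Step 1 always succeeds. Hence Proposition 3.1 applies.

We first bound the work in one major iteration. Let $\bar\nu_k=\max\{\nu_k,1\}$, and let $h$ be the least power of two with $h\ge\bar\nu_k$. Then $N(h)\le4N(\bar\nu_k)$. The values $N(1),N(2),N(4),\dots$ at least double each time.

If $N(h)\le N_\infty$, Proposition 4.1 shows that Step 1 ends no later than the run with $S(h)$, after $O(N(h))$ steps. Otherwise it ends after $O(N_\infty)$ steps, and $N_\infty<4N(\bar\nu_k)$. In either case the number of steps is at most a constant times

$$
\begin{aligned}
\min\{N(\bar\nu_k),N_\infty\}&\le8\bar\nu_k\Lambda+\min\{16\bar\nu_k^2\ln2n,\ N_\infty\}\\
&\le\bar\nu_k\Big(8\Lambda+4\sqrt{N_\infty\ln2n}\Big).
\end{aligned}\tag{12}
$$

Here we bounded a minimum by a geometric mean.

Next we sum over $k$. Constraint $j$ satisfies (10) only when $\rho_k\in[\omega_j/2,\,8\Gamma^2\omega_j)$. For $\omega_j>0$, the endpoints of this interval have ratio $16\Gamma^2<\Gamma^5$. Since $\rho_{k+1}\le\rho_k/\Gamma$, each constraint is counted in at most five major iterations. Consequently

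$$
\sum_k\bar\nu_k\le10n+(2n+1)\le13n .
$$

Summing (12) shows that the total number of steps of Framework #2 is bounded by (11). Each step involves two systems and $O(1)$ other products. Each major iteration adds one system and $O(1)$ products.

Every system is positive definite and of order at most $n$. Only a fixed number of vectors of length at most $2n$ is kept at any time. The remaining assertions follow. q.e.d.

**Remark 4.2:** No major iteration takes more than $O(\sqrt n\Lambda)$ systems. By (2), RCGP therefore also reduces $\rho$ by a factor $\epsilon\in(0,1)$ within $O(\sqrt n\log(2n\kappa/\epsilon))$ systems, which is the usual interior point count.

Bounds on the spectrum can be dispensed with. Let $\kappa^*$ be the infimum of the spectral condition numbers of $DHD$ over positive diagonal matrices $D$. Clearly $\kappa^*\le\kappa$.

**Proposition 4.3:** *Without any knowledge of the spectrum of $H$, BQP can be solved exactly within the work and storage bounds of Theorem 4.1, with $\kappa^*$ in place of $\kappa$.*

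**Proof:** Compute the diagonal of $H$ with $n$ products, and rescale the variables so that it becomes $\mathbf 1$. The feasible set is still a box. By van der Sluis's theorem [21], the rescaled matrix has condition number at most $n\kappa^*$. Its trace is $n$, so its spectrum lies in $[1/(n\kappa^*),n]$.

For $K=2n,(2n)^2,(2n)^4,\dots$, run RCGP with the guesses $L=n$ and $\mu=1/K$. Abandon a run if Step 1 fails, or if the run exceeds the bound (11) for its guess. All operations are defined even when the guess is wrong, and the test $x=x^+$ characterizes $x^*$ for every positive $L$.

The first guess with $K\ge n\kappa^*$ succeeds, and it satisfies $\log K=O(\log2n\kappa^*)$. The run with parameter $K$ uses $O(n\log K+n^{5/4}\sqrt{\log2n\,\log K})$ systems and other products. These bounds grow geometrically, so their sum is of the order of the last one. q.e.d.

## 5. A lower bound

One linear system solves the unconstrained problem. We now show that box constraints can force a number of systems and products that is linear in $n$. The proof uses a resisting oracle in the sense of [17].

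In a **call**, a method chooses $\alpha,\beta,b\in R^n$ with $\alpha,\beta\ge0$ and $\alpha_i+\beta_i>0$ for all $i$. It receives $v$ and $Hv$, where

$$
M_Hv:=\alpha\circ v+\beta\circ Hv=b .
$$

The map $M_H$ is invertible. Indeed, $M_Hv=0$ implies $v_i(Hv)_i\le0$ for all $i$, and hence $v=0$. Products with $H$, subspace minimizations and the systems of Framework #2 are all calls.

**Proposition 5.1:** *Let $n\ge4$, $c=-e_1$, $l=0$ and $u=+\infty$. Suppose that a deterministic method accesses $H$ only through calls, and returns the exact solution for every symmetric $H$ with spectrum in $(1,2)$. Then it makes more than $n/3$ calls for some such $H$, regardless of its storage and arithmetic.*

**Proof:** We maintain a matrix $H$ with spectrum in $(1,2)$ that is consistent with all answers so far. Let $x$ be the corresponding solution, let $g=Hx+c$, and let $\mathcal V$ be the span of the vectors $v$ returned. Put

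$$
P=\{i\mid x_i>0\},\qquad B=\{i\mid g_i>0\},\qquad S=P\cup B .
$$

After $r$ calls we shall have $|S|\le2r+1$, together with two properties:

(a) $x\notin\mathcal V$;

(b) the map $w\mapsto((Hw)_P,w_B)$ is injective on $\mathcal V$.

Initially $H=\frac32I$, $S=\{1\}$ and $\mathcal V=\{0\}$, so these conditions hold.

*A perturbation.* We claim that any index $i\notin S$ can be added to either $P$ or $B$ by an arbitrarily small change of $H$ that vanishes on $\mathcal V$.

Set $(\Delta x_i,\Delta g_i)=(1,0)$ or $(0,1)$, respectively. By (b), the vectors $He_j$ for $j\in P$ and $e_j$ for $j\in B$ have orthogonal projections onto $\mathcal V$ that span $\mathcal V$. We may therefore choose $\Delta x_P$ and $\Delta g_B$, with all other entries zero, so that $\Delta g-H\Delta x\perp\mathcal V$.

For small $\epsilon>0$, the vectors $x'=x+\epsilon\Delta x$ and $g'=g+\epsilon\Delta g$ are nonnegative and complementary, with the required supports. Also $x'\notin\mathcal V$. Let $\xi$ be the component of $x'$ orthogonal to $\mathcal V$, let $f=\epsilon(\Delta g-H\Delta x)$, and put

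$$
H'=H+\frac{f\xi^T+\xi f^T}{\|\xi\|^2}-\frac{(f^T\xi)\,\xi\xi^T}{\|\xi\|^4}.
$$

Then $H'$ is symmetric, agrees with $H$ on $\mathcal V$, and satisfies $H'x'+c=g'$. Thus $x'$ is the solution for $H'$. By (a), $H'\to H$ as $\epsilon\to0$. The earlier answers and properties (a) and (b) are preserved.

*Answering a call.* Consider call number $r+1\le n/3$. If $b\in M_H\mathcal V$, we answer it and nothing changes. Otherwise put

$$
\mathcal U=M_H\mathcal V+\operatorname{span}\{b\},\qquad\mathcal V'=M_H^{-1}\mathcal U=\mathcal V+\operatorname{span}\{M_H^{-1}b\}.
$$

The space $\mathcal U$ is unaffected by the perturbations above. Before answering, we make at most two perturbations so that (a) and (b) hold for $\mathcal V'$.

Property (a) for $\mathcal V'$ says that $M_Hx=\alpha\circ x+\beta\circ(g-c)$ lies outside $\mathcal U$. Suppose it fails. The space $\mathcal U+\operatorname{span}\{e_j\mid j\in S\}$ has dimension at most $3r+2<n$, so it omits some $e_i$. Add $i$ to $P$ if $\alpha_i>0$, and to $B$ otherwise. This changes $M_Hx$ by a vector supported on $S\cup\{i\}$ with nonzero $i$-th entry. Such a vector is not in $\mathcal U$, so (a) now holds for the resulting $\mathcal V'$.

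Suppose next that (b) fails for this $\mathcal V'$. Since (b) holds on $\mathcal V$, the kernel is spanned by a single vector $w\ne0$. We have $w_j(Hw)_j=0$ for $j\in S$, while $w^THw>0$. Hence $w_i\ne0$ for some $i\notin S$.

Adding $i$ to the index set $B$ makes the map in (b) injective on $\mathcal V'$. Perform the corresponding perturbation. The solution and $M_H^{-1}b$ change arbitrarily little, and linear independence is an open condition. So (a) and (b) both hold for the new $\mathcal V'$ when $\epsilon$ is small. We now answer the call, and $S$ has grown by at most two.

*Conclusion.* If the method stops after $r\le n/3$ calls, then $|S|\le2r+1<n$. One more perturbation, adding an index to $P$, gives a matrix with the same answers and a different solution. The output is wrong for one of the two matrices. q.e.d.

## Conclusions

In exact arithmetic, finite termination for box constrained problems can be obtained with a polynomial work bound and linear storage. The bound depends only on $n$ and $\log\kappa$, and degeneracy does not affect it. For matrices with $O(n)$ nonzero entries, it amounts to $O(n^{13/4}\log2n\kappa)$ operations.

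The number of calls made by RCGP is within a factor $O(n^{1/4}\log2n\kappa)$ of the lower bound. The factor $n^{1/4}$ comes from the term $h^2$ in Proposition 4.1, and a procedure whose cost is linear in $h$ up to logarithms would remove it. We do not know whether one exists. Nor do we know whether $o(n^2)$ products can suffice with linear storage when $\kappa$ is bounded. We have not tested the methods numerically.
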